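\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Cov}{\textnormal{Cov}}

\begin{document}
\title{Negative Association Does Not Imply Concentration of the Log-likelihood or of Lipschitz Functions of Bernoulli Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a certain constant $p\in(0,1)$ and every large $n$, we construct $n$ negatively associated $\textnormal{Ber}(p)$ variables whose joint log-likelihood differs from its mean by order $n$ with probability tending to one. The parameter-free concentration of the log-likelihood of independent Bernoulli variables therefore does not extend to negative association. For the same variables, an increasing 1-Lipschitz function also has fluctuations of order $n$. This disproves a conjecture of Mossel, stated by Pemantle and Peres, that Lipschitz functions of negatively associated Bernoulli variables have Gaussian concentration. More generally, we find exponentially many well-separated distributions on $\{0,1\}^n$ all of whose mixtures are negatively associated.
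\end{abstract}

\section{Introduction}
Let $X=(X_1,\dots,X_n)$ be a vector of Bernoulli variables with joint probability mass function $\mu$ and entropy $H(\mu)=-\EE[\log\mu(X)]$. We ask how much dependence is compatible with the bound
\begin{align}
\PP\left(\left|\log\mu(X)+H(\mu)\right|\geq n\epsilon\right)\leq c_1e^{-c_2n}, \label{motivating}
\end{align}
in which $c_1,c_2>0$ may depend on $\epsilon$ but not on $n$ or $\mu$.

For independent variables, \eqref{motivating} was proved by \cite{zhao2020} in order to remove boundary assumptions from the likelihood theory of network models \citep{choi2012,paul2016}. It was sharpened for large alphabets by \cite{zhao2022}. In the continuous setting, \cite{bobkov2011} showed that log-concavity can take the place of independence. For binary data the most common substitute is negative association \citep{joagdev1983}. A random vector $X$ is \emph{negatively associated} (NA) if
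\begin{align*}
\Cov\left(F(X_I),G(X_J)\right)\leq 0
\end{align*}
for all disjoint index sets $I,J$ and all increasing functions $F,G$. Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense.

Two lines of earlier work suggest that NA should be enough. The first concerns sums. Bounds based on moment generating functions carry over from independent to NA variables \citep{dubhashi1998}. In particular, since $(x-p_i)\log p_i$ is decreasing in $x$, the proof in \cite{zhao2020} shows that NA variables $X_i\sim\textnormal{Ber}(p_i)$ satisfy, for all $t>0$,
\begin{align*}
\PP\left(\left|\sum_{i=1}^n(X_i-p_i)\log p_i\right|\geq t\right)\leq 2\exp\left\{-\frac{t^2}{2(n+t)}\right\}.
\end{align*}
This controls the log-likelihood of the working model that ignores the dependence, but it does not control $\log\mu(X)$.

The second concerns functions $f$ that are 1-Lipschitz for the Hamming distance. For independent variables, all such functions satisfy
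\begin{align}
\PP\left(|f(X)-\EE f(X)|\geq t\right)\leq 2\exp\left\{-\kappa t^2/n\right\}\quad\textnormal{for all }t>0, \label{lipschitz}
\end{align}
with $\kappa=2$ \citep{mcdiarmid1989}. This property implies \eqref{motivating}; see Proposition \ref{prop:blowup}. It holds with an absolute constant $\kappa$ for strongly Rayleigh measures \citep{pemantle2014} and under negative regression \citep{garbe2018}. \cite{adamczak2021} gave weighted versions under the stochastic covering property, and \cite{eldan2022} proved a variance bound of order $n^{2-c}$ for Rayleigh measures. A conjecture of Mossel, stated in \cite{pemantle2014}, asserts that \eqref{lipschitz} holds, up to the values of the constants, for all NA Bernoulli variables. We are not aware of an earlier counterexample, or of any general variance bound of smaller order than $n^2$ under NA.

In this note, we show that \eqref{motivating} and \eqref{lipschitz} both fail under NA. The fluctuations can be of order $n$, which is the largest order possible for any distribution on $\{0,1\}^n$. The failure is not a boundary effect, since all the variables have the same fixed parameter.

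The example is a latent class model. We use a code to arrange that, of any two disjoint sets of variables, one carries no information about the class. This gives a counterexample with bounded integer values. We then prove that every bounded NA integer vector can be encoded, with small error, by NA Bernoulli variables.

\section{Main Result}\label{sec:main}
\begin{theorem}\label{main_thm}
There are constants $p\in(0,1)$ and $c>0$ such that, for all sufficiently large $n$, there is an NA vector $X$ of $n$ $\textnormal{Ber}(p)$ variables with the following properties.
\begin{enumerate}
\item[(a)] If $\mu$ is the probability mass function of $X$, then each of the events
\begin{align*}
\{\log\mu(X)+H(\mu)\geq cn\},\qquad\{\log\mu(X)+H(\mu)\leq-cn\}
\end{align*}
has probability at least $1/2-e^{-cn}$.
\item[(b)] There is an increasing 1-Lipschitz function $f$ on $\{0,1\}^n$ such that each of the events
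\begin{align*}
\{f(X)-\EE f(X)\geq cn\},\qquad\{f(X)-\EE f(X)\leq-cn\}
\end{align*}
has probability at least $1/2-e^{-cn}$.
\end{enumerate}
\end{theorem}

We make no attempt to optimize the constants. We write $H(Y)$ for the entropy of a random variable $Y$, and $h(s)=-s\log s-(1-s)\log(1-s)$.

\subsection{Integer-valued Variables}\label{sec:integer}
The definition of NA makes sense for variables with values in finite partially ordered sets. We use two closure properties from \cite{joagdev1983}: increasing functions of disjoint parts of an NA family are NA, and a union of independent NA families is NA. Both remain valid in this generality. The first is immediate. The second follows by taking $Y$ to be one of the families in
\begin{align}
\Cov(F,G)=\EE\left[\Cov(F,G\mid Y)\right]+\Cov\left(\EE[F\mid Y],\EE[G\mid Y]\right). \label{totalcov}
\end{align}

Fix $D=800$, $M=200D$ and the prime $q=809$. Order the set $\{1,\dots,M\}\times\FF_q$ by declaring $(\ell,u)<(\ell',u')$ if and only if $\ell<\ell'$. We call $\ell$ the level and $u$ the symbol. The first lemma shows that two NA variables can share a random symbol.

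\begin{lemma}\label{lem:edge}
Let $W$ be uniform on $\{1,\dots,M\}$. Given $W$, let $U$ and $U'$ be uniform on $\FF_q$, independent if $W\in\{1,M\}$ and equal otherwise. Then the two variables $(W,U)$ and $(M+1-W,U')$ are NA.
\end{lemma}
\begin{proof}
An increasing function is a constant plus a non-negative combination of indicators of increasing sets. It is therefore enough to show that $\PP(E\cap E')\leq\PP(E)\PP(E')$ for events of the form
\begin{align*}
E=\{W>a\}\cup\{W=a,\,U\in\mathcal U\},\qquad E'=\{W<b\}\cup\{W=b,\,U'\in\mathcal U'\},
\end{align*}
where $1\leq a,b\leq M$. If $a>b$ the events are disjoint, and if $a<b$ their complements are disjoint. The inequality holds in both cases.

Let $a=b$. Put $s=1/M$, $s_+=\PP(W>a)$, $s_-=\PP(W<a)$, $\alpha=|\mathcal U|/q$ and $\alpha'=|\mathcal U'|/q$. Then
\begin{align*}
\PP(E)\PP(E')=(s_++s\alpha)(s_-+s\alpha')\geq s_+s_-+s(1-s)\min(\alpha,\alpha')+s^2\alpha\alpha'.
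\end{align*}
If $a\in\{1,M\}$, the right side is at least $s\alpha\alpha'=\PP(E\cap E')$. Otherwise $s_+s_-\geq s^2$, and the right side is at least $s\min(\alpha,\alpha')\geq\PP(E\cap E')$.
\end{proof}

We place one such pair on each edge of an expander. For every large $d$ there is a $D$-regular multigraph on $d$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1<D/12$ \citep{friedman2008}. Its bipartite double cover has $d$ left vertices, $d$ right vertices and $800d$ edges. By the expander mixing lemma \citep{hoory2006}, the number of edges between a set $\mathcal L$ of left vertices and a set $\mathcal R$ of right vertices satisfies
\begin{align}
e(\mathcal L,\mathcal R)\leq\frac{D|\mathcal L||\mathcal R|}{d}+\frac{D}{12}\sqrt{|\mathcal L||\mathcal R|}. \label{mixing}
\end{align}
At each vertex $j$, label the $D$ incident edges by distinct nonzero elements $x_{e,j}\in\FF_q$. Put $k_j=700$ for left vertices and $k_j=200$ for right vertices. Let
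\begin{align*}
\mathcal V=\prod_j\FF_q^{k_j},
\end{align*}
a vector space of dimension $900d$.

For each edge $e$, take an independent copy of the pair in Lemma \ref{lem:edge}, and give its first variable to the left endpoint and its second to the right endpoint. Write $(W_{e,j},U_{e,j})$ for the variable given to $j$. Independently, for each vertex let $R_j$ be uniform on $\FF_q^{D-k_j}$. Finally, let $V=(V_j)$ be a random element of $\mathcal V$ with an \emph{arbitrary} distribution, independent of everything else. It plays the role of the latent class.

Fix a bijection $\iota:\FF_q^D\to\{0,\dots,q^D-1\}$ and define
\begin{align}
\Sigma_j=\sum_{e\ni j}W_{e,j},\qquad
C_j=V_j+\Big(\sum_{e\ni j}x_{e,j}^{\,l}\,U_{e,j}\Big)_{l=0}^{k_j-1},\qquad
Z_j=q^D\Sigma_j+\iota(C_j,R_j). \label{defZ}
\end{align}
The $2d$ variables $Z_j$ lie in $\{0,\dots,K\}$, where $K=q^D(DM+1)$ does not depend on $d$.

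The next lemma rests on the distance estimate for the expander codes of \cite{roth2006}. Hiding a message in the choice of a coset is the idea of \cite{ozarow1984}. We include the proof.

\begin{lemma}\label{lem:blind}
If a set $J$ of vertices contains at most $d/2$ left vertices, then $Z_J$ is independent of $V$.
\end{lemma}
\begin{proof}
Condition on $V$ and on all the levels. It suffices to show that $C_J$ is then uniform. It is an affine function of independent uniform symbols, so it is uniform unless some nontrivial linear combination of its coordinates is constant.

Such a combination is given by polynomials $\psi_j$ of degree less than $k_j$, not all zero, with $\psi_j=0$ for $j\notin J$. The coefficient of $U_{e,j}$ is $\psi_j(x_{e,j})$. Whether the two symbols on an edge are equal or independent, the combination can be constant only if
\begin{align*}
\psi_j(x_{e,j})+\psi_{j'}(x_{e,j'})=0\quad\textnormal{for every edge $e$ with endpoints $j,j'$.}
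\end{align*}
Let $\mathcal L$ and $\mathcal R$ be the sets of left and right vertices with $\psi_j\neq0$. A nonzero $\psi_j$ has fewer than $k_j$ roots. Hence each vertex of $\mathcal L$ has at least $100$ edges to $\mathcal R$, and each vertex of $\mathcal R$ has at least $600$ edges to $\mathcal L$. In particular, both sets are nonempty and $|\mathcal L|\leq8|\mathcal R|$. By \eqref{mixing},
\begin{align*}
600\leq\frac{e(\mathcal L,\mathcal R)}{|\mathcal R|}\leq\frac{800|\mathcal L|}{d}+\frac{800\sqrt8}{12}<\frac{800|\mathcal L|}{d}+200.
\end{align*}
Thus $|\mathcal L|>d/2$, which contradicts $\mathcal L\subseteq J$.
\end{proof}

\begin{proposition}\label{prop:integer}
For every distribution of $V$, the vector $Z$ is NA. Its coordinates have a common distribution, which depends neither on $d$ nor on the distribution of $V$.
\end{proposition}
\begin{proof}
First condition on $V$. Give the values of each $R_j$ the trivial order, in which distinct values are incomparable. By Lemma \ref{lem:edge}, the family of all $(W_{e,j},U_{e,j})$ and all $R_j$ is NA. The $Z_j$ are functions of disjoint parts of this family. They are increasing functions, because a strict increase of $(W_{e,j},U_{e,j})$ raises $q^D\Sigma_j$ by at least $q^D$ and changes $\iota(C_j,R_j)$ by less than $q^D$. So $Z$ is NA given $V$.

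Now let $F(Z_I)$ and $G(Z_J)$ be increasing, with $I$ and $J$ disjoint. One of the two sets contains at most $d/2$ left vertices. By Lemma \ref{lem:blind}, one of $\EE[F\mid V]$ and $\EE[G\mid V]$ is constant. Hence \eqref{totalcov} with $Y=V$ gives $\Cov(F,G)\leq0$.

At a single vertex, the $D$ levels and the $D$ symbols are independent and uniform. The linear map defining $C_j$ has a Vandermonde matrix and is onto. So $\iota(C_j,R_j)$ is uniform and independent of $\Sigma_j$, which proves the last assertion.
\end{proof}

\subsection{From Integers to Bernoulli Variables}
The binary digits of $Z_j$ are not increasing in $Z_j$, and its unary digits are positively correlated, so neither encoding preserves NA. We instead record $Z_j$ as the number of ones in a long, sparse block.

\begin{proposition}\label{prop:binary}
For every integer $K\geq1$ and every $\epsilon>0$, there are positive integers $T,m$ and exchangeable distributions $\Gamma_0,\dots,\Gamma_K$ on $\{0,1\}^m$, with nondegenerate marginals, for which the following holds. Let $Z$ be a random vector of any finite length with entries in $\{0,\dots,K\}$. Given $Z$, draw independent blocks $X^{(j)}\sim\Gamma_{Z_j}$, and let $S_j$ be the number of ones in $X^{(j)}$. Then:
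\begin{enumerate}
\item[(i)] $\PP(S_j\neq T+Z_j)\leq\epsilon$ and $H(S_j-Z_j)\leq\epsilon$ for every $j$;
\item[(ii)] if $Z$ is NA, then the coordinates of all the blocks together form an NA family.
\end{enumerate}
\end{proposition}

We first define $\Gamma_z$. Choose $\eta\in(0,1/2)$ so small that $L=\lceil\eta^{-2}\rceil$ satisfies
\begin{align}
L>K,\qquad\eta^2e^{\eta L/(4K)}\geq4L,\qquad h(\eta)+\eta\log(3L)\leq\epsilon/2. \label{eta}
\end{align}
For a large integer $T>L$, let $\mathcal N=\{T-L,\dots,T+K\}$ and $w=|\mathcal N|\leq2L$. Given $z\in\{0,\dots,K\}$, let
\begin{align}
N=\begin{cases}T+z&\textnormal{with probability }1-\eta,\\ \textnormal{a uniform element of }\mathcal N&\textnormal{with probability }\eta.\end{cases} \label{defN}
\end{align}
Throw $N$ balls independently and uniformly into $m$ bins, and let $\Gamma_z$ be the distribution of the indicators of the occupied bins.

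The difficulty in (ii) is that a block may be split between $I$ and $J$, so that both sides depend on the same $Z_j$. The key step is to compare a split block with an experiment in which $Z_j$ is shown to only one side, chosen at random. We write $\preceq$ for stochastic order.

\begin{lemma}\label{lem:route}
If $T$ is sufficiently large in terms of $K$ and $\eta$, then for every $\theta\in[0,1]$ there are $\lambda\in[0,1]$ and distributions
\begin{align*}
P_*\preceq P_0\preceq\dots\preceq P_K,\qquad Q_*\preceq Q_0\preceq\dots\preceq Q_K
\end{align*}
on $\{0,\dots,T+K\}$ with the following property. Fix $z$, draw $N$ from \eqref{defN}, and let $B\sim\textnormal{Bin}(N,\theta)$ and $A=N-B$. Then the pair
\begin{align}
(A',B')\sim(1-\lambda)\,P_z\otimes Q_*+\lambda\,P_*\otimes Q_z \label{route}
\end{align}
has the same marginal distributions as $(A,B)$, and for all integers $a,b$,
\begin{align}
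\PP(A\geq a,\,B\geq b)\leq\PP(A'\geq a,\,B'\geq b). \label{tails}
\end{align}
\end{lemma}
\begin{proof}
By symmetry, assume $\theta\leq1/2$. If $\theta=0$, take $\lambda=0$, let $P_z$ be the distribution of $N$, and let all the other distributions be the point mass at $0$. So let $0<\theta\leq1/2$. All asymptotic statements below are for $T\to\infty$ with $K,\eta,L$ fixed, and are uniform in the remaining quantities, including $\theta$.

\medskip
\noindent\emph{Step 1: the distributions.}
Put $\lambda=\PP(N<T)=\eta L/w\geq\eta/2$. Let $P_*$ be the distribution of $A$ given $N<T$, which does not depend on $z$. Let $P_z$ be the distribution of $A$ given $N\geq T$. Let $\nu_z$ be the distribution of $B$, and put
\begin{align*}
Q_*=\nu_0,\qquad Q_z=\frac{\nu_z-(1-\lambda)\nu_0}{\lambda}.
\end{align*}
The marginals in \eqref{route} are correct by construction, and the stochastic orderings follow because binomial distributions increase with the number of trials. What must be checked is that $Q_z$ is non-negative.

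Fix $k$ and write $\varphi_s=\PP(\textnormal{Bin}(s,\theta)=k)$. Then
\begin{align}
\lambda Q_z(k)=(1-\eta)\left(\varphi_{T+z}-(1-\lambda)\varphi_T\right)+\frac{\lambda\eta}{w}\sum_{s\in\mathcal N}\varphi_s. \label{positive}
\end{align}
We may assume that $\varphi_{T+z}<(1-\lambda)\varphi_T$. Then, for some $s$ with $T<s\leq T+z$,
\begin{align*}
\frac{\varphi_s}{\varphi_{s-1}}=\frac{(1-\theta)s}{s-k}<(1-\lambda)^{1/K}\leq1-\frac{\eta}{2K}.
\end{align*}
This forces $k<\theta s\leq(T+K)/2$. Hence $s/(s-k)$ changes by a factor $1+o(1)$ as $s$ ranges over $\mathcal N$, and for large $T$ we have $\varphi_s/\varphi_{s-1}\leq1-\eta/(4K)$ throughout $\mathcal N$. It follows that $\varphi_{T-L}\geq e^{\eta L/(4K)}\varphi_T$. By \eqref{eta}, the right side of \eqref{positive} is at least
\begin{align*}
-\varphi_T+\frac{\eta^2}{4L}\varphi_{T-L}\geq0.
\end{align*}

\medskip
\noindent\emph{Step 2: reduction of \eqref{tails} to a binomial estimate.}
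If $a\leq0$ or $b\leq0$, then \eqref{tails} is an equality. Let $a,b\geq1$ and put $r=a+b-1$. If $r>T+K$, the left side of \eqref{tails} is $0$. If $r<T-L$, at least one of $A\geq a$ and $B\geq b$ always holds, so the left side is $\PP(A\geq a)+\PP(B\geq b)-1$. In either case it is as small as the marginals allow. We may therefore assume that $r\in\mathcal N$.

Write
\begin{align*}
\alpha_s&=\PP(A\geq a\mid N=s), & \Delta&=\alpha_{T+K}-\alpha_{T-L},\\
\beta_s&=\PP(B\geq b\mid N=s), & \Delta'&=\beta_{T+K}-\beta_{T-L}.
\end{align*}
Both $\alpha_s$ and $\beta_s$ increase with $s$. Given $N$, the events $\{A\geq a\}$ and $\{B\geq b\}$ have non-positive covariance. Given $N=r$, they are complementary, so $\alpha_r+\beta_r=1$ and their covariance is $-\alpha_r\beta_r$. Since $\PP(N=r)\geq\eta/w$, \eqref{totalcov} with $Y=N$ gives
\begin{align*}
\Cov\left(1_{A\geq a},1_{B\geq b}\right)\leq-\frac{\eta}{w}\alpha_r\beta_r+\Delta\Delta'.
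\end{align*}
On the other hand, a direct computation from \eqref{route} gives
\begin{align*}
\Cov\left(1_{A'\geq a},1_{B'\geq b}\right)
=-\big(\PP(A\geq a)-P_*[a,\infty)\big)\big(\PP(B\geq b)-Q_*[b,\infty)\big)\geq-\Delta\Delta'.
\end{align*}
The inequality holds because the two terms in the first factor are averages of $\alpha_s$ over $\mathcal N$, and the two terms in the second are averages of $\beta_s$. Thus \eqref{tails} follows for large $T$ once we prove
\begin{align}
\Delta\Delta'=O(T^{-1/2})\,\alpha_r\beta_r. \label{estimate}
\end{align}

\medskip
\noindent\emph{Step 3: proof of \eqref{estimate}.}
Let $\pi(i,k)=\binom{i+k}{k}(1-\theta)^i\theta^k$. The product $\Delta\Delta'$ is a sum of at most $w^2$ terms $(\alpha_s-\alpha_{s-1})(\beta_t-\beta_{t-1})$ with $s,t\in\mathcal N$. Put $k=s-a$ and $i=t-b$. The term is zero unless $i,k\geq0$. In that case the negative binomial formula gives
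\begin{align*}
(\alpha_s-\alpha_{s-1})(\beta_t-\beta_{t-1})
=\frac{ab}{st}\,\pi(a,k)\,\pi(i,b)
=\frac{ab}{st}\,\frac{s!\,t!}{(a+b)!\,(i+k)!}\,\pi(a,b)\,\pi(i,k).
\end{align*}
The numbers $s$, $t$, $a+b$ and $i+k$ are all $T+O(1)$, and $s+t=(a+b)+(i+k)$. So the ratio of factorials is $1+o(1)$. Moreover, $\alpha_r\geq\pi(a,b-1)$ and $\beta_r\geq\pi(a-1,b)$, whence
\begin{align*}
\frac{1}{\alpha_r\beta_r}=\frac1{\alpha_r}+\frac1{\beta_r}\leq\frac{a+b}{\pi(a,b)}\left(\frac{\theta}{b}+\frac{1-\theta}{a}\right).
\end{align*}
Combining the last two displays,
\begin{align}
\frac{(\alpha_s-\alpha_{s-1})(\beta_t-\beta_{t-1})}{\alpha_r\beta_r}\leq\frac{1+o(1)}{T}\big(a\theta+b(1-\theta)\big)\,\pi(i,k). \label{oneterm}
\end{align}
Let $\sigma^2=(i+k)\theta(1-\theta)$. Since $a\leq i+w$ and $b\leq k+w$,
\begin{align*}
a\theta+b(1-\theta)\leq i\theta+k(1-\theta)+w\leq2\sigma^2+|k-(i+k)\theta|+w.
\end{align*}
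Now $\pi(i,k)$ is the mass at $k$ of a binomial distribution with mean $(i+k)\theta$ and variance $\sigma^2$. It is at most an absolute constant times $1/\sigma$. Also, $|k-(i+k)\theta|\,\pi(i,k)$ is at most the mean absolute deviation, and hence at most $\sigma$. The right side of \eqref{oneterm} is therefore $O((\sigma+w)/T)=O(T^{-1/2})$. This proves \eqref{estimate}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:binary}]
Fix $T$ as in Lemma \ref{lem:route}. This choice does not depend on $m$. The $\Gamma_z$ are exchangeable, and their marginals are nondegenerate if $m\geq2$.

Let $N_j$ be the number of balls used in block $j$. The variable $N_j-Z_j$ equals $T$ with probability at least $1-\eta$ and takes at most $3L$ values. By \eqref{eta}, we have $\eta\leq\epsilon/2$ and $H(N_j-Z_j)\leq\epsilon/2$. The variable $N_j-S_j$ takes at most $T+K$ values, and it is nonzero with probability at most $(T+K)^2/m$. Taking $m$ large gives (i).

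For (ii), let $F(X_I)$ and $G(X_J)$ be increasing. We may assume that $I$ and $J$ partition the set of all bins. Let $A_j$ and $B_j$ be the numbers of balls of block $j$ that fall in $I$ and in $J$. Given the vectors $A$ and $B$, the two sides are independent, and the conditional means of $F$ and $G$ are increasing functions $\bar F(A)$ and $\bar G(B)$. (If a block has no bins on one side, the function on that side is taken to be constant in the corresponding coordinate.) We must show that
\begin{align}
\EE[\bar F(A)\bar G(B)]\leq\EE[\bar F(A)]\,\EE[\bar G(B)]. \label{goal}
\end{align}

Apply Lemma \ref{lem:route} to each block, with $\theta$ equal to the fraction of its bins that lie in $J$. Given $Z$, draw independent pairs $(A'_j,B'_j)$ from \eqref{route} with $z=Z_j$. Then $A'$ has the same distribution as $A$, and $B'$ has the same distribution as $B$.

Replace the pairs $(A_j,B_j)$ by $(A'_j,B'_j)$ one at a time. When $Z$ and the other pairs are fixed, $\bar F$ is a constant plus a non-negative combination of the indicators $1_{A_j\geq a}$, and $\bar G$ has the same form in $B_j$. By \eqref{tails} and the equality of the marginals, no replacement decreases the expected product. Hence
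\begin{align*}
\EE[\bar F(A)\bar G(B)]\leq\EE[\bar F(A')\bar G(B')].
\end{align*}

Let $\Lambda$ be the set of blocks for which the first component of the mixture \eqref{route} is used. Blocks belong to $\Lambda$ independently of each other and of $Z$. Given $(\Lambda,Z)$, the vectors $A'$ and $B'$ are independent. The conditional mean of $\bar F(A')$ is an increasing function of $Z_\Lambda$, and that of $\bar G(B')$ is an increasing function of $Z_{\Lambda^c}$. Since $Z$ is NA,
\begin{align*}
\EE[\bar F(A')\bar G(B')\mid\Lambda]\leq\EE[\bar F(A')\mid\Lambda]\;\EE[\bar G(B')\mid\Lambda].
\end{align*}
The first factor on the right increases with $\Lambda$, because $P_*\preceq P_z$. The second decreases with $\Lambda$, because $Q_*\preceq Q_z$. By the inequality of \cite{harris1960}, an increasing and a decreasing function of independent variables have non-positive covariance. Taking expectations proves \eqref{goal}.
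\end{proof}

\subsection{Fluctuations}
We need to know that the log-likelihood is concentrated within each latent class. The following is the usual blowing-up argument; see \cite{marton1994}.

\begin{proposition}\label{prop:blowup}
If $\mu$ satisfies \eqref{lipschitz} for all 1-Lipschitz functions, then it satisfies \eqref{motivating}, with constants that depend only on $\epsilon$ and $\kappa$.
\end{proposition}
\begin{proof}
Let $Y=-\log\mu(X)$. Choose $\delta\in(0,1/4)$ with $h(2\delta)\leq\epsilon/4$, and put $\gamma=2e^{-\kappa\delta^2n}$. By enlarging $c_1$, we may assume that $n$ is large, and in particular that $\gamma<1/2$. Let $t$ be the smallest number with $\PP(Y\leq t)>\gamma$, so that $\PP(Y<t)\leq\gamma$.

The set $\{x:\mu(x)\geq e^{-t}\}$ has at most $e^t$ points. Let $g$ be the Hamming distance to this set. Since $\PP(g(X)=0)>\gamma$, \eqref{lipschitz} gives first $\EE g(X)<\delta n$ and then $\PP(g(X)\geq2\delta n)\leq\gamma$. At most $e^{t+nh(2\delta)}$ points satisfy $g<2\delta n$. Therefore
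\begin{align*}
\PP\left(Y\notin[t,t+n\epsilon/2]\right)\leq2\gamma+e^{-n\epsilon/4}.
\end{align*}
Finally, $\PP(Y>n+s)\leq2^ne^{-n-s}\leq e^{-s}$ for $s>0$, so $t\leq n+1$ and $\EE Y^2=O(n^2)$. By the Cauchy--Schwarz inequality, $H(\mu)=\EE Y$ is within $o(1)$ of the interval $[t,t+n\epsilon/2]$, uniformly in $\mu$. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_thm}]
Apply Proposition \ref{prop:binary} with the constant $K$ of Section \ref{sec:integer} and $\epsilon=1/200$. This fixes $T$ and $m$. Let $d=\lfloor n/(2m)\rfloor$, and encode the vector $Z$ in \eqref{defZ} by $2d$ blocks of length $m$. By Propositions \ref{prop:integer} and \ref{prop:binary}, the resulting variables are NA for every distribution of $V$, and they have a common parameter $p\in(0,1)$ that is an absolute constant. Append $n-2dm$ independent $\textnormal{Ber}(p)$ variables to obtain $X$.

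Let $\mu_0$ be the distribution of $X$ when $V=0$, and $\mu_1$ its distribution when $V$ is uniform on $\mathcal V$. Subscripts $0$ and $1$ will refer to these two classes. We take
\begin{align*}
\mu=\tfrac12\mu_0+\tfrac12\mu_1.
\end{align*}
This corresponds to one more distribution of $V$, so $\mu$ is NA.

Within each class, $X$ is a function of $O(n)$ independent inputs: one for each edge, one for each vertex and one for each appended variable. The input at vertex $j$ consists of $R_j$, $V_j$ and the randomness used to draw block $j$. Changing one input changes at most $2m$ coordinates of $X$. By the bounded differences inequality \citep{mcdiarmid1989}, both $\mu_0$ and $\mu_1$ satisfy \eqref{lipschitz} with an absolute constant $\kappa$. It remains to separate the two classes.

\medskip
\noindent\emph{Proof of (a).}
The vector $Z$ is a one-to-one function of $(\Sigma,R,C)$, and $(\Sigma,R)$ has the same distribution in both classes. In class $1$, the vector $C$ is uniform on $\mathcal V$ and independent of $(\Sigma,R)$. In class $0$, it is a function of the symbols, and the two symbols on an edge differ with probability at most $\rho=2/M=1/80000$. Hence
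\begin{align*}
H_1(C\mid\Sigma,R)&=900\,d\log q,\\
H_0(C\mid\Sigma,R)&\leq800\,d\,\big(\log q+h(\rho)+\rho\log q\big)\leq801\,d\log q.
\end{align*}
So $H_1(Z)-H_0(Z)\geq99\,d\log q$.

In either class, the vector $S$ of block sums satisfies $|H(S)-H(Z)|\leq H(S-Z)\leq d/100$. Given $S$, the positions of the ones in the blocks are independent and uniform, so
\begin{align*}
H(X)=H(S)+\sum_j\EE\log\binom{m}{S_j}+(n-2dm)h(p).
\end{align*}
The last two terms are the same in both classes, by Proposition \ref{prop:integer}. It follows that
\begin{align}
H(\mu_1)-H(\mu_0)\geq d. \label{gap}
\end{align}

For $i=0,1$ we have $\mu\geq\mu_i/2$, and Markov's inequality gives $\PP_i(\mu(X)\geq e^{s}\mu_i(X))\leq e^{-s}$. Together with Proposition \ref{prop:blowup} for $\mu_i$, this shows that in class $i$,
\begin{align*}
|\log\mu(X)+H(\mu_i)|\leq d/8
\end{align*}
outside an event of exponentially small probability. Also, $H(\mu)$ is within $\log2$ of the average of $H(\mu_0)$ and $H(\mu_1)$. By \eqref{gap}, outside these events $\log\mu(X)+H(\mu)$ is at least $d/4$ in class $0$ and at most $-d/4$ in class $1$, for large $d$. Since $d$ is of order $n$, this proves (a).

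\medskip
\noindent\emph{Proof of (b).}
Let $\mathcal C\subseteq\mathcal V$ be the set of values that $C$ can take when $V=0$ and the two symbols on every edge agree. It is a subspace of dimension at most $800d$. For $v\in\mathcal V$, let $\|v\|$ be the least number of vertices at which $v$ differs from an element of $\mathcal C$. Counting the choices of that element, the set of vertices and the values at those vertices, we obtain
\begin{align}
\frac{|\{v:\|v\|\leq d/16\}|}{|\mathcal V|}\leq\frac{q^{800d}\,2^{2d}\,q^{50d}}{q^{900d}}\leq2^{-d}. \label{ball}
\end{align}

For $x\in\{0,1\}^n$, define $\widehat C_j(x)$ as follows: subtract $T$ from the sum of block $j$, reduce modulo $q^D$, apply $\iota^{-1}$ and keep the first $k_j$ coordinates. Then $\widehat C_j(X)=C_j$ whenever $S_j=T+Z_j$. So the expected number of vertices with $\widehat C_j(X)\neq C_j$ is at most $d/100$.

The expected number of edges with unequal symbols is at most $800d\rho=d/100$, and each such edge can be corrected by changing $C$ at one endpoint. Hence, for every distribution of $V$,
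\begin{align}
\EE\|\widehat C(X)-V\|\leq d/50. \label{decode}
\end{align}
In particular, $\EE_0\|\widehat C(X)\|\leq d/50$. In class $1$, \eqref{ball} gives, for large $d$,
\begin{align*}
\EE_1\|\widehat C(X)\|\geq(1-2^{-d})\frac{d}{16}-\frac{d}{100}\geq\frac{d}{20}.
\end{align*}

Changing one coordinate of $x$ changes $\widehat C(x)$ at no more than one vertex. So $\|\widehat C(x)\|$ is 1-Lipschitz, and
\begin{align*}
f(x)=\frac12\left(\|\widehat C(x)\|+\sum_{i=1}^nx_i\right)
\end{align*}
is increasing and 1-Lipschitz. The sum has mean $np$ in both classes, so $\EE_1f(X)-\EE_0f(X)\geq3d/200$. The mean under $\mu$ is the midpoint of these two means. Applying \eqref{lipschitz} within each class proves (b).
\end{proof}

\begin{remark}
The need to hide the class is explained by a covariance inequality of \cite{newman1984}. Let $X$ be an NA Bernoulli vector, let $F(X_I)$ and $G(X_J)$ be 1-Lipschitz with $I,J$ disjoint, and let $Y_I,Y_J$ be the sums of the variables in $I,J$. Since $Y_I\pm F$ and $Y_J\pm G$ are increasing,
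\begin{align*}
|\Cov(F,G)|\leq-\Cov(Y_I,Y_J)\leq n/8.
\end{align*}
Thus Lipschitz functions of two disjoint sets of variables cannot both track the same fluctuation of order $n$.
\end{remark}

\begin{remark}
The constant $p$ produced by the proof is very small, and the sum of the variables is random. We do not claim an example with $p=1/2$ or with a fixed sum.
\end{remark}

\begin{remark}
Conditional forms of negative dependence behave differently. A vector has negative regression if $\EE[F(X_I)\mid X_J=x]$ is decreasing in $x$ for all increasing $F$ and disjoint $I,J$. By the theorem of \cite{garbe2018} and Proposition \ref{prop:blowup}, all Bernoulli vectors with negative regression satisfy \eqref{motivating}.
\end{remark}

\section{Extension to Many Latent Classes}
Theorem \ref{main_thm} uses two classes with equal weights. Since Proposition \ref{prop:integer} allows any distribution of $V$, the same construction accommodates exponentially many classes with arbitrary weights. Moreover, with high probability the class can be recovered from one observation even after a small constant fraction of its coordinates has been altered.

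\begin{theorem}\label{ext_thm}
There are constants $p\in(0,1)$ and $c>0$ such that, for all sufficiently large $n$, there are $r\geq e^{cn}$ distributions $\mu^{(1)},\dots,\mu^{(r)}$ on $\{0,1\}^n$ with $\textnormal{Ber}(p)$ marginals, and sets $\mathcal A_1,\dots,\mathcal A_r\subseteq\{0,1\}^n$, such that:
\begin{enumerate}
\item[(i)] every mixture of $\mu^{(1)},\dots,\mu^{(r)}$ is NA;
\item[(ii)] $\mu^{(s)}(\mathcal A_s)\geq1-e^{-cn}$ for every $s$;
\item[(iii)] the Hamming distance between $\mathcal A_s$ and $\mathcal A_t$ is at least $cn$ whenever $s\neq t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Keep the notation of the proof of Theorem \ref{main_thm}. By \eqref{ball}, we can greedily choose $r=2^d$ vectors $v_1,\dots,v_r\in\mathcal V$ with $\|v_s-v_t\|>d/16$ for $s\neq t$. Let $\mu^{(s)}$ be the distribution of $X$ when $V=v_s$. A mixture corresponds to a distribution of $V$, so (i) follows from Propositions \ref{prop:integer} and \ref{prop:binary}.

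Put
\begin{align*}
\mathcal A_s=\{x:\|\widehat C(x)-v_s\|\leq d/40\}.
\end{align*}
Each $\mu^{(s)}$ satisfies \eqref{lipschitz} for the same reason as $\mu_0$, so (ii) follows from \eqref{decode}.

Since $\mathcal C$ is a subspace, $\|\cdot\|$ is symmetric and satisfies the triangle inequality. If $x\in\mathcal A_s$ and $y\in\mathcal A_t$ with $s\neq t$, then
\begin{align*}
\|\widehat C(x)-\widehat C(y)\|\geq\frac d{16}-\frac d{20}=\frac d{80}.
\end{align*}
Hence $x$ and $y$ differ in at least $d/80$ blocks, which gives (iii).
\end{proof}

As a last consequence, negative association places no restriction on the shape of fluctuations of order $n$.

\begin{corollary}
Let $p$ and $c$ be as in Theorem \ref{ext_thm}. For every probability distribution $\nu$ on $[0,1]$, there are NA vectors $X^{[n]}$ of $n$ $\textnormal{Ber}(p)$ variables and 1-Lipschitz functions $f_n$ such that $f_n(X^{[n]})/(cn)$ converges in distribution to $\nu$.
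\end{corollary}
\begin{proof}
Let $Y\sim\nu$, and draw $X^{[n]}$ from $\mu^{(s)}$ with $s=\max(1,\lceil rY\rceil)$. This vector is NA by (i). The function
\begin{align*}
f_n(x)=\min_{1\leq t\leq r}\left\{cnt/r+\textnormal{dist}(x,\mathcal A_t)\right\}
\end{align*}
is 1-Lipschitz, and by (iii) it equals $cns/r$ on $\mathcal A_s$. By (ii), $|f_n(X^{[n]})/(cn)-Y|\leq1/r$ with probability at least $1-e^{-cn}$.
\end{proof}

\end{document}
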